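\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Under Softmax, the Price of Symmetry Survives at Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head fitted by squared error gives up at most one block of signal by being symmetric, and this becomes negligible as the head grows. We prove that softmax heads behave differently. For rotation-invariant attention on the sphere $S^D$, let $L_k$ be the least KL loss of a head of dimension $k$ with arbitrary query and key networks, and $L_k^G$ the least loss of an invariant one. For attention with a power-law peak $|x-y|^{-a}$, we show that $L_k\sim A^2\log^2k/(2k)$ with $A$ explicit, and that $L_k^G/L_k$ converges to the mean of the attention density along a great circle, which always exceeds one. At $a=1$ this mean diverges. For $a>1$ symmetry changes the scaling exponent, from $1$ to $(D-a)/(D-1)$. For bounded similarities with a power-law spectrum, at every temperature, invariant heads lose a constant factor at every large head dimension, including those that whole shells fill exactly. The cause is superposition: a broken head spreads its interference over the sphere, while an invariant head pays for it as if all keys lay on one circle through the query.
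\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetric task need not have a symmetric best model. \citet{chlon} quantify this for an attention head whose logits are fitted by squared error. The best head of dimension $k$ keeps the $k$ strongest eigendirections of the target, whereas an invariant head must keep whole irreducible blocks. The resulting price is mild. It vanishes whenever the budget completes a block, and for a power-law spectrum on the sphere it is a vanishing fraction of the loss as $k$ grows.

Heads are trained through a softmax, however, and for that loss the same paper has only a flat-attention approximation and experiments. The experiments do not follow the block picture. With peaked attention, trained heads break the symmetry even at a budget that completes a block, and they use several blocks partially. This leaves open what the price of symmetry is under softmax, and whether a large head still pays it.

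We answer both questions for rotations of a sphere and targets with a power-law spectrum. A large head does pay, because a second mechanism takes over. The softmax punishes errors most where attention is high. A good head therefore stores more than $k$ directions in its $k$ dimensions and accepts interference where attention is low. An invariant head cannot place this interference as well as a broken one.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An exact price under softmax} (Theorem~\ref{thm:main}): for scale-free attention we find the optimal loss with its leading constant, and show that invariance multiplies it by the great-circle mean of the attention density.
\item \textbf{A change of scaling exponent} (Theorem~\ref{thm:main}): past a sharp threshold in peakedness, an invariant head needs polynomially more dimensions than a broken one.
\item \textbf{No safe budget and no safe temperature} (Theorem~\ref{thm:bounded}): for bounded similarities, however flat the attention, invariance costs a constant factor at all large $k$.
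\item \textbf{A great-circle inequality} (Lemma~\ref{lem:circle}): a lower bound on the interference of an invariant head, valid for any choice of high-degree shells and any coefficients. Both theorems rest on it.
\end{itemize}

\section{The idea: where the interference lands}\label{sec:idea}

This section is informal. Write $w(\theta)$ for the density of the target attention at angle $\theta$ from the query. Its mean over the sphere is one, and a small logit error $\delta$ costs about $\frac12\int w\delta^2$.

\paragraph{Superposition.} The fine detail of the target is a narrow peak in the logits, say of height $h$, made of far more than $k$ directions. A head can reproduce the peak with $k$ random features. It then makes errors of variance $h^2/k$ at all other keys. These errors are uniform over the sphere, so they cost $h^2/(2k)$.

\paragraph{Invariant superposition.} An invariant head can imitate this by keeping a sparse set of shells of spherical harmonics and amplifying them. Its errors have the same total energy $h^2/k$. But the energy of a shell's kernel is uniform in the \emph{angle} $\theta$ rather than in area. It is concentrated near the query and its antipode, and the cost becomes $\Lambda h^2/(2k)$, where $\Lambda$ is the mean of $w$ over $\theta\in[0,\pi]$.

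\paragraph{What must be proved.} We have to show that no cleverer choice of shells avoids the factor $\Lambda$, and that no broken head beats random features. We also have to control large negative logit errors, which the softmax charges only linearly.

\section{The exact price under softmax}\label{sec:theorem}

\subsection{Construction}

Let $D\ge2$, let $\mu$ be the uniform probability measure on $S^D\subset\R^{D+1}$, and let $G=SO(D+1)$. A query $x$ and a key $y$ are at angle $\theta$ and distance $r=2\sin(\theta/2)$. An unmarked integral is against $\mu\otimes\mu$. We write $\inner uv=\int uv$ and $\|u\|^2=\int u^2$, and a subscript $w$ inserts the weight $w$. A kernel is \emph{zonal} if it depends only on $\theta$.

The \emph{shell} of spherical harmonics of degree $l$ has dimension $d_l\asymp (l+1)^{D-1}$. The projection onto it has kernel $d_lP_l$, where $P_l$ is the Gegenbauer polynomial in $\cos\theta$ normalised to equal $1$ at $\theta=0$. For a set $J$ of degrees put $d(J)=\sum_{l\in J}d_l$. A \emph{positive polynomial kernel} is a finite nonnegative combination of the $P_l$.

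\paragraph{Task.} A zonal similarity $\kappa$ defines the attention density $w=e^\kappa/\int e^\kappa$. We treat two families.
\begin{itemize}
\item[(S)] \emph{Scale-free}: $\kappa=-a\log r+\kappa_0$, where $0<a<D$ and $\kappa_0$ is a positive polynomial kernel, possibly zero. Thus $w\asymp\theta^{-a}$.
\item[(B)] \emph{Bounded}: $\kappa=\sum_l\lambda_ld_lP_l$, where $\lambda_l\ge0$ and $\lambda_l\sim m\,l^{-\alpha}$ for some $m>0$ and $\alpha>D$.
\end{itemize}
Family (S) lies at the endpoint $\alpha=D$, by (H3) below. The similarity in the experiments of \cite{chlon} is an admissible $\kappa_0$.

\paragraph{Heads.} A head of dimension $k$ is $s(x,y)=f(x)\cdot g(y)$, with $f,g:S^D\to\R^k$ arbitrary bounded measurable maps. Its attention density and its loss are
\[
q_s(x,y)=\frac{e^{s(x,y)}}{\int e^{s(x,z)}\,d\mu(z)},\qquad \Ls(s)=\int w\log\frac w{q_s}.
\]
The head is \emph{symmetric} if $q_s$ is unchanged, almost everywhere, when both arguments are rotated together. Let $L_k$ be the infimum of $\Ls$ over heads of dimension $k$, and $L_k^G$ the infimum over symmetric ones.

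The logits of a symmetric head, centred over keys, form an invariant kernel of rank at most $k$. By Schur's lemma, as in \cite{chlon}, the symmetric heads are therefore exactly those with
\begin{equation}\label{eq:symhead}
\log q_s=c_0+\sum_{l\in J}c_lP_l,\qquad J\subset\{1,2,\dots\},\quad d(J)\le k .
\end{equation}
Finally, the \emph{great-circle mean} of a zonal kernel $v$ is
\[
\Lambda(v)=\frac1\pi\int_0^\pi v(\theta)\,d\theta .
\]
Limits are taken as $k\to\infty$ with the target fixed, and constants $c,C>0$ may depend on the target.

\subsection{The theorem}

\begin{theorem}[Great-circle law]\label{thm:main}
For a target in family \textup{(S)}, put $A=a^2/(D(D-a))$. Then
\begin{equation}\label{eq:free}
L_k=(1+o(1))\,\frac{A^2\log^2k}{2k},
\end{equation}
whereas
\begin{equation}\label{eq:sym}
L_k^G=\begin{cases}
(\Lambda(w)+o(1))\,\dfrac{A^2\log^2k}{2k}, & 0<a<1,\\[6pt]
\Theta\big(k^{-1}\log^3k\big), & a=1,\\[2pt]
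\Theta\big(k^{-(D-a)/(D-1)}\big), & 1<a<D.
\end{cases}
\end{equation}
In all three cases
\[
\boxed{\ \lim_{k\to\infty}\frac{L_k^G}{L_k}=\Lambda(w)\in(1,\infty].\ }
\]
\end{theorem}

Appendix~\ref{app:main} gives the proof. In words: a head can afford to represent degrees up to about $k^{1/D}$ exactly, but the loss is sensitive to degrees up to about $k^{1/(D-a)}$. The degrees in between form a peak of height $A\log k$, which is stored in superposition at the costs described in Section~\ref{sec:idea}. For $a>1$ the last of these shells each have dimension greater than $k$, so a symmetric head cannot use them at all.

\subsection{Simple cases}

Inverting the rates expresses the price in head dimension.

\begin{corollary}[Dimensions needed to catch up]
The least dimension at which a symmetric head reaches loss $L_k$ is $(\Lambda(w)+o(1))k$ for $a<1$, of order $k\log k$ for $a=1$, and of order $(k/\log^2k)^{(D-1)/(D-a)}$ for $a>1$.
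\end{corollary}

\begin{example}[Directions in $\R^3$]
For $D=2$, $\kappa_0=0$ and $a<1$,
\[
\Lambda(w)=(2-a)\,2^{a-1}\,\frac{\Gamma(1-a)}{\Gamma(1-a/2)^2},
\]
which is about $1.25$ at $a=1/2$. Inverse-distance attention, $a=1$, is critical. At $a=3/2$ a symmetric head needs $k^{2-o(1)}$ dimensions to match a broken head with $k$.
\end{example}

The squared-error optimum and the block-completion remedy of \cite{chlon} both use only degrees $O(k^{1/D})$. The next result, also proved in Appendix~\ref{app:main}, shows that such heads have softmax loss at least $ck^{-(D-a)/D}$. This is polynomially worse than even $L_k^G$, for every $a$.

\begin{proposition}[Filling shells in order is suboptimal]\label{prop:degree}
In family \textup{(S)}, a head of any dimension whose key features are polynomials of degree at most $n$, with $n\ge1$, has loss at least $c\,n^{a-D}$.
\end{proposition}

\section{Symmetric heads see a great circle}\label{sec:tools}

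\paragraph{Facts about shells.} We use four classical facts. For the first two see \cite[\S\S4.7, 4.9, 7.33]{szego}.
\begin{itemize}
\item[(H1)] $P_l$ is a combination of $\cos((l-2j)\theta)$, $0\le j\le l$, with positive coefficients. Hence $|P_l|\le1$ and $1-P_l\le l\theta$. Also $d_lP_l^2\sin^{D-1}\theta\le C$.
\item[(H2)] The functions $Z_l=\sqrt{d_l}P_l$ are an orthonormal basis of the square-integrable zonal kernels. In this basis, multiplication by $\cos\theta$ is tridiagonal, with zero diagonal and off-diagonal entries $\frac12+O(1/l)$.
\item[(H3)] $-\log r=\mathrm{const}+\sum_{l\ge1}b_lP_l$ in $L^2$, where
\[
b_l=\frac12\Big(\frac1l+\frac1{l+D-1}\Big),\qquad \frac{b_l}{d_l}=\frac{(D-1)!}{2\,l(l+1)\cdots(l+D-1)} .
\]
This is the derivative at $t=0$ of $\int r^{-t}P_l=\frac{(t/2)_l}{(D-t/2)_l}\int r^{-t}$, which follows from Rodrigues' formula.
\item[(H4)] If $F$ is smooth and supported in $[\frac12,2]$, then $|\sum_lF(l/n)d_lP_l|\le Cn^D(1+n\theta)^{-D}$ for $n\ge1$. Here $C$ depends only on $D$ and on bounds for finitely many derivatives of $F$; see \cite{petrushev} and \cite[\S2.6]{daixu}.
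\end{itemize}

\paragraph{The loss in terms of the residual.} Put $\phi(t)=e^t-1-t\ge0$. The \emph{residual} of a head is $\delta=\log(q_s/w)$. Since $w$ and $q_s$ both integrate to one for each query,
\begin{equation}\label{eq:loss}
\Ls(s)=\int w\,\phi(\delta)\le\int w\,\phi(s+b-\log w)\qquad\text{for every constant }b .
\end{equation}
The inequality holds because, for each query, the normalising shift minimises the right side.

We have $|t|\le\sqrt{2\phi(t)}+\phi(t)$. This is clear for $t\ge0$. For $t<0$ it says $(1-e^t)^2\le2\phi(t)$, which follows by differentiation. Cauchy--Schwarz now gives, for any bounded kernel $Q$,
\[
\Big|\int Q\delta\Big|\le\Big(2\Ls(s)\int\frac{Q^2}w\Big)^{1/2}+\Ls(s)\sup\frac{|Q|}w .
\]
Write $\Psi(t)=\sqrt t+t$. We need two special cases. If $\delta=\sum_l\delta_lP_l$ is zonal and $J$ is finite, take $Q=\sum_{l\in J}\pm d_lP_l$. As $w\ge c$,
\begin{equation}\label{eq:coef}
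\sum_{l\in J}|\delta_l|\le C\,\Psi\big(d(J)\Ls(s)\big).
\end{equation}
In family (S), for any head and any $n\ge1$, the bound $w\ge c\theta^{-a}$ gives
\begin{equation}\label{eq:local}
|Q|\le n^D(1+n\theta)^{-D}\quad\Longrightarrow\quad\Big|\int Q\delta\Big|\le C\,\Psi\big(n^{D-a}\Ls(s)\big).
\end{equation}

\paragraph{Interference of a broken head.} For a deterministic $\delta_0$ and a centred random $\xi$,
\begin{equation}\label{eq:biasvar}
\E\,\phi(\delta_0+\xi)=\phi(\delta_0)+e^{\delta_0}(\E e^\xi-1).
\end{equation}

\begin{lemma}[Gaussian features]\label{lem:gauss}
Let $K$ be a positive polynomial kernel with value $h$ at $\theta=0$. There is a random head $K+\xi$ of dimension $p$ with $\E\xi=0$ such that, uniformly as $h^2/p\to0$,
\[
\E e^{\xi}-1=(1+o(1))\,\frac{h^2+K^2}{2p}.
\]
\end{lemma}

\begin{proof}
Take $p^{-1}\sum_{i\le p}\zeta_i(x)\zeta_i(y)$, where the $\zeta_i$ are independent centred Gaussian fields with covariance $K$. Each product has the law of $\frac12[(h+K)U^2-(h-K)U'^2]$, with $U,U'$ independent standard normals. So
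\[
\log\E e^\xi=-K-\frac p2\log\Big(1-\frac{h+K}p\Big)-\frac p2\log\Big(1+\frac{h-K}p\Big).
\]
Expand, using $|K|\le h$.
\end{proof}

\paragraph{Softmax kernels are mixtures.} Call $v$ a \emph{mixture kernel} if $v(x,y)=\int\psi(x)\psi(y)\,d\omega(\psi)$ for a finite measure $\omega$ on positive continuous probability densities $\psi$. The total mass of $\omega$ is then $\int v$.

\begin{lemma}[Mixture structure]\label{lem:mix}
If $K$ is a positive polynomial kernel, then $e^K$ is a mixture kernel. In family \textup{(S)}, the smooth zonal kernels
\begin{equation}\label{eq:vn}
v_n=\frac{e^{\kappa_0}}{\Gamma(a/2)\int e^\kappa}\int_0^{n^2}u^{a/2-1}e^{-ur^2}\,du,\qquad n\ge1,
\end{equation}
are mixture kernels and increase to $w$. In both families $\Lambda(w)>1$.
\end{lemma}

\begin{proof}
If $\zeta$ is a centred Gaussian field with covariance $K$, then $\E[e^{\zeta(x)}e^{\zeta(y)}]$ is a constant multiple of $e^{K(x,y)}$. Since $-ur^2=2u\,x\cdot y-2u$, the same applies to $e^{\kappa_0-ur^2}$ for each $u$, and hence to $v_n$. The gamma integral gives $v_n\uparrow w$.

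Now let $K$ be any nonconstant, summable, nonnegative combination of the $P_l$. Products of the $P_l$ are positive definite, so they have nonnegative expansions. Thus $e^K$ has a nonnegative expansion, and the term $K^2/2$ contributes a positive coefficient in some even degree $l\ge2$. By (H1), $\Lambda(P_l)\ge0$, strictly for even $l$. Hence $\Lambda(e^K)>\int e^K$. This covers (B), and integrating over $u$ covers (S).
\end{proof}

\paragraph{Interference of a symmetric head.} The kernel $s=\sum_Jc_lP_l$ has height $\sum_Jc_l$, and Cauchy--Schwarz gives $(\sum_Jc_l)^2\le d(J)\int s^2$. For high degrees, weighting the integral by a mixture kernel gains its full great-circle mean.

\begin{lemma}[Great-circle inequality]\label{lem:circle}
Let $v=\sum_{j\in\mathbb Z}\hat v_je^{ij\theta}$ be a smooth zonal mixture kernel, and put $V=\sum_j(1+j^2)|\hat v_j|/\min v$. Let $0<\eta\le1$ and $\ell\ge1/\eta$. Suppose that $y_l\in[0,1]$ and $|y_{l+1}-y_l|\le\eta$ for $l>\ell$. Then for every finite $J\subset(\ell,\infty)$ and every $s=\sum_{l\in J}c_lP_l$,
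\[
\Lambda(v)\Big(\sum_{l\in J}y_lc_l\Big)^2\le\big(1+CV\sqrt\eta\big)^2\,d(J)\int vs^2 ,
\]
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Scale $v$ so that $\min v=1$. Write $s=\sum e_lZ_l$, so that $e_l=c_l/\sqrt{d_l}$ and $\|e\|^2\le\int vs^2$. For finitely supported sequences define
\[
\mathcal T(e)=\sum_{l,l'}\hat v_{l-l'}e_le_{l'}=\frac1{2\pi}\int_{-\pi}^\pi v(\theta)\Big|\sum_le_le^{il\theta}\Big|^2d\theta .
\]

\emph{Step 1: from the sphere to the circle.} Let $B$ be the tridiagonal matrix in (H2), extended by zero to negative indices. Let $B_0$ be the matrix on $\mathbb Z$ with $\frac12$ on the two adjacent diagonals. Both are self-adjoint contractions. With $T_j$ and $U_j$ the Chebyshev polynomials, their recurrence gives
\[
T_j(B)-T_j(B_0)=U_{j-1}(B)(B-B_0)+2\sum_{i=1}^{j-1}U_{j-1-i}(B)(B-B_0)T_i(B_0).
\]
If $j\le\ell/2$, each $T_i(B_0)e$ here is supported above $\ell/2$, where $B-B_0$ has norm $O(1/\ell)$. Since $\|U_i(B)\|\le i+1$,
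\begin{equation}\label{eq:cheb}
\|(T_j(B)-T_j(B_0))e\|\le Cj^2\|e\|/\ell .
\end{equation}
For $j>\ell/2$ this bound is trivial. Summing against $\hat v_j$ yields $\mathcal T(e)\le\int vs^2+CV\|e\|^2/\ell$.

\emph{Step 2: a rank bound on the circle.} Suppose a sequence $e'$ has $p$ nonzero entries, and put $F(t)=\sum_le'_le^{ilt}$. Restrict a density $\psi$ of the mixture to a great circle, parametrised by $t$ and given normalised length. The kernel $\sqrt{\psi(t)}F(t-t')\sqrt{\psi(t')}$ has rank at most $p$. Its squared trace is therefore at most $p$ times its squared Hilbert--Schmidt norm:
\[
|F(0)|^2\iint\psi(t)\psi(t')\,dt\,dt'\le p\iint\psi(t)\psi(t')\,|F(t-t')|^2\,dt\,dt' .
\]
Integrating over $\psi$ gives
\begin{equation}\label{eq:circlewelch}
\Lambda(v)\Big(\sum_le'_l\Big)^2\le p\,\mathcal T(e').
\end{equation}

\emph{Step 3: localising in the degree.} Put $b=\lceil\eta^{-1/2}\rceil$. Cut $\mathbb Z$ into intervals $I$ of length $b$ with a uniformly random offset, and let $e_I$ be the restriction of $e$ to $I$. Two indices are separated with probability at most $|l-l'|/b$. So for some offset
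\[
\sum_I\mathcal T(e_I)\le\mathcal T(e)+V\|e\|^2/b\le(1+CV\sqrt\eta)\int vs^2 .
\]
Put $u_l=y_l\sqrt{d_l}$, and let $u_I$ be its value at the first index of $I$ above $\ell$. The $d_l$ increase and $d_{l+1}/d_l=1+O(1/l)$. Hence for $l\in I\cap J$ we have $u_I^2\le d_l$ and $|u_l-u_I|\le Cb\eta\sqrt{d_l}$. By \eqref{eq:circlewelch} and Cauchy--Schwarz,
\[
\Big|\sum_ly_lc_l\Big|=\Big|\sum_lu_le_l\Big|\le\Big(\frac{d(J)}{\Lambda(v)}\sum_I\mathcal T(e_I)\Big)^{1/2}+Cb\eta\sqrt{d(J)}\,\|e\| .
\]
Since $1\le\Lambda(v)\le V$, the lemma follows.
\end{proof}

\section{No temperature is flat enough}\label{sec:bounded}

The price does not depend on the singularity in family (S). Family (B) is closed under changes of temperature. On $S^2$ it contains the distance penalty $-\beta|x-y|$, up to an additive constant, for every $\beta>0$.

\begin{theorem}[Constant-factor price at every large budget]\label{thm:bounded}
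For every target in family \textup{(B)} there are $c>0$ and $k_0$ such that $L_k^G>0$ and
\[
L_k\le(1-c)\,L_k^G\qquad\text{for all }k\ge k_0 .
\]
In particular, every head whose loss is within a factor $1+c$ of $L_k$ breaks the symmetry.
\end{theorem}

\begin{proof}
We take a nearly optimal symmetric head and exchange its highest shells for Gaussian features.

\emph{Step 1: the loss is nearly quadratic.} Put $E_k=k^{1-2\alpha/D}$. Truncating $\kappa$ at a degree of order $k^{1/D}$ gives $L_k^G=O(E_k)$, by \eqref{eq:loss}. Choose a head \eqref{eq:symhead} with $\Ls(s)\le L_k^G+o(E_k)$. Apply \eqref{eq:coef} to $J\cup[0,k^{1/D}]$, noting that $kE_k\to0$. Outside this set $\delta_l=-\lambda_ld_l$, and these terms sum to $o(1)$. So $\sum_l|\delta_l|\to0$. It follows that
\[
2\Ls(s)=\|\delta\|_w^2+o(E_k),\qquad\|\delta\|^2=O(E_k).
\]

\emph{Step 2: choosing the cut.} Fix a small $\eps>0$. Below, $O(\cdot)$, $o(\cdot)$ and $\asymp$ may depend on $\eps$, but $c$ and $C$ do not. Let $p(\ell)=k-d(J\cap[1,\ell])$ be the budget left above degree $\ell$. Let $n$ be the least positive integer with $p(n)\le\eps n^D$. Then $n^D\asymp k$, and
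\[
\eps(n-1)^D\le p(\ell)\le C\eps n^D\qquad\text{for }(1-\eps)n\le\ell\le n-1 .
\]
By averaging over this range, choose $\ell$ in it with $\sum_{|l-\ell|\le\sqrt n}\delta_l^2/d_l=o(E_k)$. Put $p=p(\ell)$ and write
\[
\delta=\delta_--\tau+s_+,\qquad\tau=\sum_{l>\ell}\lambda_ld_lP_l,\qquad s_+=\sum_{l\in J,\ l>\ell}c_lP_l ,
\]
where $\delta_-$ has degree at most $\ell$. All three pieces have squared norm $O(E_k)$.

\emph{Step 3: decoupling at the cut.} Let $w_0$ be the value of $w$ at $\theta=0$, and let $F_0=\|\delta_--\tau\|_w^2$. We claim that for zonal $u$ with only degrees above $\ell$ and $\|u\|^2=O(E_k)$,
\begin{equation}\label{eq:decouple}
\|\delta_--\tau+u\|_w^2=F_0-2w_0\inner\tau u+\|u\|_w^2+o(E_k).
\end{equation}
We must show that $\inner{w\delta_-}u$ and $\inner{(w-w_0)\tau}u$ are $o(E_k)$. By uniform approximation we may take $w$ to be a fixed polynomial in $\cos\theta$. The first term then involves only boundedly many of the top coefficients of $\delta_-$, and is $o(E_k)$ by the choice of $\ell$.

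For the second term, $|w-w_0|\le C(1-\cos\theta)$. The coefficients $\lambda_l\sqrt{d_l}$ of $\tau$ in the basis $Z_l$ have consecutive ratios tending to one, and the first has square $O(E_k/\ell)$. So (H2) gives $\|(1-\cos\theta)\tau\|^2=o(E_k)$. This proves \eqref{eq:decouple}.

\emph{Step 4: what the top shells gain.} Let $\lambda_*=\max_{l>\ell}\lambda_l$ and $H=w_0^2\lambda_*^2p$, so that $H\asymp E_k$. The numbers $y_l=\lambda_l/\lambda_*$, $l>\ell$, have increments tending uniformly to zero. Truncating $\kappa$ shows, by Lemma~\ref{lem:mix}, that $w$ is a uniform limit of smooth zonal mixture kernels. Lemma~\ref{lem:circle} therefore gives
\[
\inner\tau{s_+}=\sum_{l\in J,\ l>\ell}\lambda_lc_l\le(1+o(1))\,\lambda_*\sqrt{p/\Lambda(w)}\;\|s_+\|_w .
\]
Insert this in \eqref{eq:decouple} and minimise over $\|s_+\|_w$:
\begin{equation}\label{eq:symgain}
2L_k^G\ge F_0-H/\Lambda(w)-o(E_k).
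\end{equation}

\emph{Step 5: what Gaussian features gain.} Let $J_1$ be the set of degrees in $(\ell,(1+\sqrt\eps)\ell]$, so that $d(J_1)\ge cp/\sqrt\eps$. Put
\[
h=w_0\lambda_*p,\qquad K=\frac h{d(J_1)}\sum_{l\in J_1}d_lP_l .
\]
Then $h\to0$ and $h^2/p=H$. For large $k$ we also have $w_0\inner\tau K\ge(1-C\sqrt\eps)H$ and $\|K\|_w^2\le Ch^2/d(J_1)\le C\sqrt\eps H$.

Replace $s_+$ by the $p$ Gaussian features of Lemma~\ref{lem:gauss}. The new head has dimension $k$. Its mean logit error $\delta_0=\delta_--\tau+K$ tends uniformly to zero. Since $\int w=1$, the second term of \eqref{eq:biasvar} contributes $H/2+o(E_k)$ to the expected bound \eqref{eq:loss}. By \eqref{eq:decouple},
\begin{equation}\label{eq:brokengain}
2L_k\le\|\delta_0\|_w^2+H+o(E_k)\le F_0-(1-C\sqrt\eps)H+o(E_k).
\end{equation}

\emph{Step 6: conclusion.} Since $\Lambda(w)>1$, we can fix $\eps$ with $1-C\sqrt\eps>1/\Lambda(w)$. Then \eqref{eq:symgain} and \eqref{eq:brokengain} show that $L_k^G-L_k$ is at least a positive multiple of $E_k$. As $L_k^G=O(E_k)$, the theorem follows.
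\end{proof}

In words: the last dimensions of a symmetric head would be worth about $\Lambda(w)$ times as much, or more, if they were spent on random features. The argument never asks whether the budget cuts a shell. At a fixed budget, sufficiently flat attention brings the loss close to squared error, as \cite{chlon} observe. At a fixed temperature, however flat, a sufficiently large budget forces breaking.

\section{Applicability, related work and limits}

\paragraph{Where it applies.} The results concern any model that scores a pair through a $k$-dimensional inner product followed by a softmax, including dual encoders with many negatives. The lower bounds allow separate and arbitrary query and key networks.

\paragraph{Comparison with squared error.} For our targets, the squared-error price $U_k-I_k$ of \cite{chlon} is at most the energy of one shell of degree $\asymp k^{1/D}$. This is a fraction $O(k^{-1/D})$ of the optimal error, so the ratio of symmetric to unrestricted error tends to one. The persistent price found here comes from the softmax. The broken heads we construct use many shells partially, which agrees qualitatively with the trained heads reported in \cite{chlon}.

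\paragraph{Related work.} \emph{The price of symmetry.} The question, the spherical model and the description \eqref{eq:symhead} are from \citet{chlon}, the closest earlier work. Symmetry is also known to increase the size of extended formulations of polytopes \cite{kaibel}. \emph{Rank and softmax.} Rank limits on expressivity appear in \cite{yang,bhojanapalli}, and \citet{amsel} use spherical harmonics to separate low-rank from full-rank heads. \citet{sui} study the rank needed to approximate the normalised attention matrix, whereas our constraint is on the logits. \emph{Superposition.} The idea that a nonlinearity makes it worthwhile to store more features than dimensions is developed in \cite{elhage}. \citet{liu} argue, through a toy model and experiments, that this gives loss inversely proportional to width. Equation~\eqref{eq:free} is a rigorous law of that kind for cross-entropy. \emph{Techniques.} Our upper bounds use random features \cite{rahimi} and importance sampling of the spectrum. The trace-and-rank argument behind \eqref{eq:circlewelch} is that of the Welch bound \cite{welch}. The equidistribution of the energy of $P_l$ in $\theta$ is the classical arcsine limit for orthogonal polynomials \cite{szego}. The auxiliary Lemma~\ref{lem:welch} is closely related to the self-coupling inequality of \citet{zou}, which gives its case of tied query and key vectors.

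\paragraph{Limitations.} We treat one head, infinitely many keys and population optima, and we report no experiments. Convergence in Theorem~\ref{thm:main} is controlled only on a logarithmic scale, and the constants in Theorem~\ref{thm:bounded} are not explicit. For family (B) we do not identify the limiting ratio. Spectra that decay faster than every power are not covered; for a band-limited target both losses vanish at large $k$. With finite data, the statistical benefits of invariance \cite{elesedy} must be weighed against this price.

\section*{Impact Statement}

This is a theoretical study. It may inform the choice between exact and learned symmetry in attention models for geometric data.

\appendix

\section{Proof of the great-circle law}\label{app:main}

Throughout this appendix the target is in family (S). Since $w\asymp\theta^{-a}$, the mean $\Lambda(w)$ is finite exactly when $a<1$, and it exceeds one by Lemma~\ref{lem:mix}. It therefore suffices to prove \eqref{eq:free} and \eqref{eq:sym}.

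\subsection{Splitting the target by scale}

Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For real $n\ge1$ put
\[
K_n=a\sum_{l\ge1}\chi(l/n)b_lP_l,\qquad R_n=\sum_{j\ge0}(K_{2^{j+1}n}-K_{2^jn}).
\]
By (H3), $\log w=\mathrm{const}+\kappa_0+K_n+R_n$. The formula for $b_l/d_l$ and (H4) give $|K_{2n}-K_n|\le C(1+n\theta)^{-D}$. By (H1), $K_n=a\log n+O(1)$ when $n\theta\le1$. Hence
\begin{equation}\label{eq:R}
|R_n|\le C(n\theta)^{-D}\quad(n\theta\ge1),\qquad R_n=a\log\frac1{n\theta}+O(1)\quad(n\theta\le1).
\end{equation}
In particular $R_n\ge-C$, and
\begin{equation}\label{eq:Rint}
\int R_n^2\le Cn^{-D},\qquad\int w\,\phi(-R_n)\le C\int wR_n^2\le Cn^{a-D}.
\end{equation}
The main scales are
\[
k_1=\frac k{(\log k)^{3/2}},\qquad M=k_1^{1/D},\qquad N=k_1^{1/(D-a)},\qquad p=k-\Big\lceil\frac k{\log k}\Big\rceil .
\]
The kernel $\kappa_0+K_M$ has rank $O(k_1)=o(k-p)$. The kernel $K=K_N-K_M$ is a positive polynomial kernel, and its value at $\theta=0$ is
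\[
h=a\log(N/M)+O(1)=(1+o(1))A\log k .
\]
Note that $M^{-D}=N^{a-D}=1/k_1=o(h^2/k)$.

\subsection{Unrestricted heads: upper bound}

Represent $\kappa_0+K_M$ exactly, and $K$ by $p$ Gaussian features. By \eqref{eq:loss}, \eqref{eq:biasvar}, \eqref{eq:Rint} and Lemma~\ref{lem:gauss}, the expected loss is at most
\[
\frac C{k_1}+(1+o(1))\frac{h^2}{2p}\int we^{-R_N}\Big(1+\frac{K^2}{h^2}\Big).
\]
For each $\theta>0$, both $R_N$ and $K=R_M-R_N$ tend to zero. The integrand is at most $Cw$, so the integral tends to one. Thus $L_k\le(1+o(1))h^2/(2k)$.

\subsection{Symmetric heads: upper bounds}

We sample whole shells. Let $\sum_l\beta_lP_l$ be a positive polynomial kernel, and choose $z_l>0$ for each $l$ with $\beta_l>0$. If $\beta_l\ge z_l$, put $X_l=\beta_l$. Otherwise, independently, put $X_l=z_l$ with probability $\beta_l/z_l$ and $X_l=0$ with the remaining probability.

The head $\sum X_lP_l$ is symmetric. Its dimension has mean at most $\sum d_l\beta_l/z_l$, and variance at most $\max d_l$ times its mean. Also $\E X_l=\beta_l$, $|X_l-\beta_l|\le z_l$ and $\operatorname{Var}X_l\le\beta_lz_l$. So $\xi=\sum(X_l-\beta_l)P_l$ satisfies
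\begin{equation}\label{eq:sample}
\log\E e^\xi\le\tfrac12e^{\max z_l}\sum_l\beta_lz_lP_l^2 .
\end{equation}

\emph{Case $a<1$.} Represent $\kappa_0+K_M$ exactly, and sample $K=\sum\beta_lP_l$ with $z_l=hd_l/p$. The degrees involved lie in $[M/2,N]$. Because $a<1$, they have $d_l\le CN^{D-1}\le k^{1-c}$. The sampled dimension has mean at most $p$ and variance at most $k^{2-c}$, so the whole head fits in dimension $k$ with probability $1-o(1)$. Both $\max z_l$ and $\sum\beta_lz_l$ tend to zero. By \eqref{eq:biasvar} and \eqref{eq:sample}, the expected loss is at most
\[
\frac C{k_1}+(1+o(1))\frac h{2p}\sum_l\beta_l\int we^{-R_N}Z_l^2 .
\]
Under the probability measure $Z_l^2\,d(\mu\otimes\mu)$, the angle $\theta$ has a density bounded uniformly in $l$, by (H1). By \eqref{eq:cheb}, each nonconstant cosine moment of this density tends to zero. So the density converges weak-$*$ to $1/\pi$. Also $we^{-R_N}\to w$ in $L^1(d\theta)$. Hence the integrals tend to $\Lambda(w)$, uniformly over $l\ge M/2$.

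Since $\sum\beta_l=h$ and the loss is nonnegative, conditioning on the head fitting gives $L_k^G\le(\Lambda(w)+o(1))h^2/(2k)$.

\emph{Cases $a\ge1$.} Represent $\kappa_0$ exactly and sample all of $K_n$, for an $n$ chosen below. Thus $\beta_l\le C/l$ and $l\le n$. Suppose the mean sampled dimension is at most $k/4$, and that $\max z_l$ and $\sum\beta_lz_l$ are bounded. The head then fits with probability at least $1/2$, so
\[
L_k^G\le Cn^{a-D}+C\sum_{l\le n}\frac{z_l}l\int wP_l^2 .
\]
By (H1), $\int wP_l^2\le C\int_0^\pi\theta^{-a}\min(\theta^{D-1},1/d_l)\,d\theta$. This is $O(\log(l+1)/d_l)$ for $a=1$ and $O(l^{a-D})$ for $a>1$.

For $a=1$, take $n^{D-1}=k/\log k$ and $z_l=C_1d_l\log k/k$, with $C_1$ a large constant. The conditions hold, and the bound is $O(\log^3k/k)$.

For $a>1$, put $\gamma=(a-1)/2\in(0,D-1)$. Take $n^{D-1}=c_1k$ and $z_l=(l/n)^{D-1-\gamma}$. The mean dimension is at most $Cn^{D-1-\gamma}\sum_{l\le n}l^{\gamma-1}\le Cn^{D-1}$, so the conditions hold for small $c_1$. The bound becomes
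\[
Cn^{a-D}+Cn^{\gamma-D+1}\sum_{l\le n}l^{\gamma-1}\le Cn^{a-D}=O\big(k^{-(D-a)/(D-1)}\big).
\]

\subsection{Symmetric heads: lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
We may assume that $n$ is large. Put $y_l=\chi(l/(4n))-\chi(l/(2n))$ and $Q=\sum y_ld_lP_l$. Since $y_l=0$ for $l\le n$, we have $\int Q\log q_s=0$. On the other hand $\int Q\log w=a\sum y_lb_l\to a\log2$. By (H4) and \eqref{eq:local}, $\Psi(n^{D-a}\Ls(s))\ge c$.
\end{proof}

A head \eqref{eq:symhead} has degree $O(k^{1/(D-1)})$, because each of its shells has $d_l\le k$. Proposition~\ref{prop:degree} thus gives the lower bound in \eqref{eq:sym} for $a>1$.

Now let $a\le1$. By the upper bounds, it is enough to consider heads \eqref{eq:symhead} with $\Ls(s)=O(\log^3k/k)$. Write $\Ot$ for bounds that hold up to a fixed power of $\log k$, and fix a small $\eps>0$.

\emph{Step 1: crude bounds.} All degrees in $J$ are at most $k$. So \eqref{eq:coef} and (H3) give $|c_0|+\sum_J|c_l|=\Ot(1)$, and hence $|\delta|\le\Ot(1)+a|\log\theta|$. Use $\delta^2\le C(1+|\delta|)\phi(\delta)$ on $\theta\ge1/k$, and integrate directly on $\theta<1/k$. This gives $\|\delta\|^2=\Ot(1/k)$.

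\emph{Step 2: a gap among the degrees.} Put $\ell_0=k^{1/D+\eps}$. The set $J$ has $O(k/\ell_0^{D-1})=O(\ell_0k^{-2\eps})$ elements in $[\ell_0,2\ell_0]$. So there is an integer $\ell\in[\ell_0,2\ell_0]$ such that $J$ misses $(\ell,\ell+k^\eps]$. Write
\[
\delta=\delta_--\tau+s_+,\qquad\tau=a\sum_{l>\ell}b_lP_l,\qquad s_+=\sum_{l\in J,\ l>\ell}c_lP_l,
\]
where $\delta_-$ has degree at most $\ell$. Then $\|\tau\|^2\le C\ell^{-D}\le Ck^{-1-2\eps}$. Consequently $\|\delta_-\|^2$ and $\|s_+\|^2$ are $\Ot(1/k)$.

\emph{Step 3: the loss dominates the energy of $s_+$.} Let $v=v_n\le w$ be the kernel \eqref{eq:vn} with $n=k^{\eps/20}$. It is bounded below by a positive constant, and its derivatives in $\theta$ of order at most four are $O(n^9)$. Thus $\sum_j(1+j^2)|\hat v_j|$, $\sup v$ and $V$ are all $O(k^{\eps/2})$.

Because of the gap, only the modes $|j|>k^\eps$ of $v$ contribute to $\int vs_+\delta_-$. This integral is therefore $\Ot(k^{-1-3\eps/2})$. By Cauchy--Schwarz, $\int vs_+\tau=\Ot(k^{-1-\eps/2})$. Hence
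\[
\int vs_+\delta=\int vs_+^2+o(1/k).
\]
Let $\Omega=\{|s_+|>1/\log k\}$. By (H1) and Step 1, $\sin\theta=\Ot(1/\ell)$ on $\Omega$. So $\int_\Omega v|s_+\delta|=\Ot(k^{\eps/2}\ell^{-D})=o(1/k)$.

The convex conjugate of $\phi$ is $(1+t)\log(1+t)-t$, which is at most $\frac12(1+|t|)t^2$ for $|t|\le1$. Thus $\phi(\delta)\ge t\delta-\frac12(1+|t|)t^2$. Take $t=s_+$ off $\Omega$ and $t=0$ on $\Omega$, and integrate against $v$:
\begin{equation}\label{eq:energy}
\Ls(s)\ge\int v\,\phi(\delta)\ge\big(\tfrac12-o(1)\big)\int vs_+^2-o(1/k).
\end{equation}

\emph{Step 4: $s_+$ carries the peak.} Let $M'=4\ell$, and let $N'$ be the largest number of the form $2^jM'$ not exceeding $k^{1/(D-a)-\eps}$. Put $y_l=\chi(l/N')-\chi(l/M')$. These numbers lie in $[0,1]$, vanish for $l\le2\ell$ and have increments $O(1/\ell)$.

The kernel $\sum y_ld_lP_l$ is a sum of $O(\log k)$ kernels of the type in (H4), at scales at most $N'$. By \eqref{eq:local}, each has integral $O(k^{-c})$ against $\delta$. So $\sum y_l\delta_l=o(1)$, and
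\[
\sum_{l\in J}y_lc_l=a\sum_ly_lb_l+o(1)=(A-2a\eps)\log k+O(1).
\]

\emph{Step 5: conclusion.} Apply Lemma~\ref{lem:circle} to $s_+$ with $\eta=C/\ell$, for which $V\sqrt\eta\to0$. With \eqref{eq:energy} this gives
\[
\Ls(s)\ge(1-o(1))\,\Lambda(v_n)\,\frac{(A-2a\eps)^2\log^2k}{2k}.
\]
For $a<1$, monotone convergence gives $\Lambda(v_n)\to\Lambda(w)$, and we let $\eps\to0$. For $a=1$ we have $v_n\ge c/\theta$ on $\theta\ge1/n$, so $\Lambda(v_n)\ge c\log k$ for fixed $\eps$. This completes the proof of \eqref{eq:sym}.

\subsection{Unrestricted heads: lower bound}

We use a form of the Welch bound with $\phi$ in place of the square. It is needed only in this subsection, and Appendix~\ref{app:welch} gives a proof.

\begin{lemma}[Welch bound for $\phi$]\label{lem:welch}
Let $\sigma(x,y)=f(x)\cdot g(y)$, with $f,g$ bounded and valued in $\R^k$. Let $(X,Y)$ be any random pair, and let $Y'$ be a copy of $Y$ independent of it. For $0\le\rho<1$,
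\[
\E\,\phi(\sigma(X,Y'))\ge\rho\,\E[\sigma(X,Y)-\sigma(X,Y')]+\frac k2\log(1-\rho^2).
\]
\end{lemma}

Take any sequence of heads of dimension $k$ with $\Ls=\Ls(s)=O(h^2/k)$. Put $R=R_M$ and
\[
\sigma=\delta+R=\log q_s-\mathrm{const}-\kappa_0-K_M .
\]
This kernel is a head of dimension $k+O(k_1)=(1+o(1))k$.

\emph{Step 1: passing from $\delta$ to $\sigma$.} Fix $n$ and let $v=v_n$, which is bounded. We claim that
\begin{equation}\label{eq:transfer}
\int v\,\phi(\sigma)\le\Ls+o(h^2/k).
\end{equation}
Let $t_k=\log\log k$. On $\theta\ge t_k/M$ we have $R=o(1)$ uniformly, by \eqref{eq:R}. There we use the identity
\[
\phi(\sigma)=e^R\phi(\delta)+(e^R-1)\delta+\phi(R).
\]
Against $v$, the first term contributes at most $(1+o(1))\Ls$. By \eqref{eq:Rint} the third contributes $O(1/k_1)$. Since $|\delta|\le\sqrt{2\phi(\delta)}+\phi(\delta)$, the second contributes $O(\sqrt{\Ls/k_1})+o(\Ls)$.

On $\theta<t_k/M$, the bound $R\ge-C$ gives $\phi(\sigma)\le Ce^R(1+\phi(\delta))$. On this set $e^R\le C(1+(M\theta)^{-a})\le C(t_k/M)^aw$. Its contribution is therefore $O(t_k^D/k_1)+O((t_k/M)^a\Ls)$. This proves \eqref{eq:transfer}. In particular $\int\phi(\sigma)\to0$, and so $\int|\sigma|\to0$.

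\emph{Step 2: one component of the mixture.} Fix a positive continuous density $\psi$. Draw $X$ from $\psi$, and draw $Y$ uniformly from the cap of angular radius $1/N$ about $X$. By \eqref{eq:local}, $|\E\delta(X,Y)|=O(\Psi(k_1\Ls))=o(h)$. By \eqref{eq:R}, $\E R(X,Y)\ge a\log(N/M)-C$. Hence
\[
\E\sigma(X,Y)\ge(1-o(1))h .
\]
The density of $Y$ is $(1+o(1))\psi$ uniformly, so $\E\sigma(X,Y')\to0$ by Step 1. Lemma~\ref{lem:welch} with $\rho=h/k$ now gives
\[
\int\psi(x)\psi(y)\,\phi(\sigma)\ge(1-o(1))\frac{h^2}{2k}.
\]

\emph{Step 3: conclusion.} Integrate over the mixture that represents $v_n$. Fatou's lemma and \eqref{eq:transfer} give $\liminf_k2k\Ls/h^2\ge\int v_n$. The right side tends to one as $n\to\infty$. This proves \eqref{eq:free} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of the auxiliary Welch bound}\label{app:welch}

\emph{Step 1: reduction to a coupling problem.} By uniform approximation we may assume that $(f(X),g(Y))$ takes finitely many values $(f_i,g_i)$, with probabilities $\nu^0_i$. Let $\mathcal N$ be the space of matrices $\Delta$ with zero row sums, zero column sums, and $\sum_j\Delta_{ij}g_j=0$ for every $i$. Its orthogonal complement consists of the matrices $\alpha_i+\beta_j+u_i\cdot g_j$. For a probability vector $\nu$ define
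\[
\Pi_{\nu,\rho}=\rho\operatorname{diag}\nu+(1-\rho)\nu\nu^\top,\qquad
F(\nu,\rho)=\min\big\{\mathrm{KL}(\pi\,\|\,\nu\nu^\top):\ \pi\ge0,\ \pi-\Pi_{\nu,\rho}\in\mathcal N\big\}.
\]
The matrix $\sigma_{ij}=f_i\cdot g_j$ lies in $\mathcal N^\perp$. Gibbs' inequality for the minimising $\pi$, with $\log t\le t-1$, gives
\[
\rho\,\E\sigma(X,Y)+(1-\rho)\,\E\sigma(X,Y')\le F(\nu^0,\rho)+\E e^{\sigma(X,Y')}-1 .
\]
So it suffices to show that $W(\rho)=\sup_\nu F(\nu,\rho)$ is at most $-\frac k2\log(1-\rho^2)$. The function $W$ is finite, convex and nonnegative, and $W(0)=0$. It is therefore enough to exhibit, at each $\rho\in(0,1)$, a subgradient at most $k\rho/(1-\rho^2)$.

\emph{Step 2: a maximiser exists.} Let $\Pi_{\nu,\rho}+\Delta$ be optimal for $\nu$, and let $0<t<1$. The matrix $\Pi_{\nu,\rho}+t\Delta$ is positive on $(\operatorname{supp}\nu)^2$, and $\Delta$ vanishes elsewhere. So $\Pi_{\nu',\rho}+t\Delta$ is feasible for all $\nu'$ near $\nu$. Mutual information is continuous on a finite alphabet. Letting $t\to1$ shows that $F(\cdot,\rho)$ is upper semicontinuous, so it has a maximiser $\nu$.

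Discard the indices outside the support of $\nu$. Affine coordinates on the affine span of the remaining $g_i$ do not change $\mathcal N$. We may thus assume that, under $\nu$, the $g_i$ have mean zero and identity covariance in $\R^{k'}$, with $k'\le k$.

\emph{Step 3: duality.} A strictly positive feasible matrix exists, so the minimiser $\pi$ is strictly positive. Stationarity gives $\log\pi_{ij}=\alpha_i+\beta_j+u_i\cdot g_j$. For every $S\in\mathcal N^\perp$ and all $\nu',\rho'$, the inequality $t\log t\ge tS_{ij}-e^{S_{ij}}+t$ gives
\begin{equation}\label{eq:dual}
W(\rho')\ge F(\nu',\rho')\ge\sum_{i,j}(\Pi_{\nu',\rho'})_{ij}S_{ij}-\sum_{i,j}e^{S_{ij}}+1-2\sum_i\nu'_i\log\nu'_i .
\end{equation}
Equality holds throughout at $(\nu,\rho,\log\pi)$. Varying only $\rho'$ shows that $\sum_i\nu_i\,u_i\cdot g_i$ is a subgradient of $W$ at $\rho$.

\emph{Step 4: second variation.} Fix a coordinate of $\R^{k'}$, and write $\bar g_i$ and $\bar u_i$ for that coordinate of $g_i$ and $u_i$. In \eqref{eq:dual} take $\rho'=\rho$ and
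\[
\nu'_i=\nu_i(1+t\bar g_i),\qquad S_{ij}=\log\pi_{ij}+t\,\frac{\bar g_i+\bar g_j}{1+\rho}.
\]
The right side is maximal at $t=0$, so its coefficient of $t^2$ is nonpositive. Feasibility of $\pi$ gives $\sum\pi_{ij}\bar g_i\bar g_j=\rho$. The three sums in \eqref{eq:dual} then contribute, in order,
\[
\Big[(1-\rho)\sum_i\nu_i\bar u_i\bar g_i+\frac2{1+\rho}\Big]-\frac1{1+\rho}-1\le0 .
\]
Thus $\sum_i\nu_i\bar u_i\bar g_i\le\rho/(1-\rho^2)$. Summing over the $k'\le k$ coordinates bounds the subgradient, and proves Lemma~\ref{lem:welch}. \qed

\end{document}
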